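# THE NOVELTY TRAP WITHOUT A PRIOR: A CRITICAL RELIABILITY OF √2 − 1 FOR TUNED RIDGE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A research agent can lose predictive value by refusing to repeat ideas. The existing theory of this *novelty trap* requires an informative prior, but it assumes that the weights combining the hypotheses are known. We ask whether the prior is still needed when those weights are learned from $n$ labelled events. Our setting is the same measurement model with independent Gaussian constructs, repeated items averaged, and optimally tuned ridge regression. Under an uninformative prior, restarts can beat no-repeat sampling if and only if item reliability is below $\sqrt2-1$. At or above this value, no-repeat wins for every sample size, nonzero utility profile and budget of at least two proposals and fewer than the number of constructs. The proof rests on an exact finite-sample inequality. When no feature is too strong, two features explaining variance shares $a$ and $b$ are worth more than one explaining $\sqrt{a^2+b^2}$ and less than one explaining $a+b$. The inequality also gives the sharp range of the novelty threshold. The constant depends on the learner: if nonlinear feature selection is allowed, a trap without a prior exists at every reliability below one.

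## 1 INTRODUCTION

An agent that proposes hypotheses must also learn how much to trust each one. The two tasks draw on different resources: proposals determine what is measured, while labelled outcomes determine how well the measurements can be combined. Anonymous (2026) finds that independent restarts produce more valuable hypothesis sets than a no-repeat prompt, and explains this with a model in which labels are unlimited. In that model, repetition pays only if the proposer tends to repeat its better ideas. With an uninformative prior, no-repeat wins at every reliability.

Consider an agent with two proposals and no sense of which ideas are good. It can measure two constructs once each, at reliability $\rho$, or one construct twice, at reliability $2\rho/(1+\rho)$. The first choice contains more signal. When signals are weak relative to the sample size, however, the variance a regression can learn from a feature is roughly proportional to the *square* of the variance it contains. The comparison becomes $2\rho^2$ against $4\rho^2/(1+\rho)^2$, and repetition wins when $\rho<\sqrt2-1$.

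This calculation covers one limit. At a general sample size the features compete for the same labels, and their values do not add. We prove that no sample size produces a trap above the weak-signal constant.

Throughout, constructs are independent and Gaussian, and repeated items are averaged. The paper makes three contributions:

- **A finite-sample inequality for tuned ridge regression.** Its expected out-of-sample $R^2$ is Schur-concave in the squared signal shares, provided no share exceeds $4/7$ of the unexplained variance. This yields a sharp interval for the novelty threshold (Section 3).
- **An exact critical reliability.** With tuned ridge and an uninformative prior, a trap is possible exactly when $\rho<\sqrt2-1$. We also locate its boundary in a proportional limit and show that feature selection raises the constant to one (Section 4).
- **Persistence of the original trap.** With one tuned penalty for all features, every instance that favours restarts in the population model favours them at every sample size (Section 5).

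## 2 RELATED WORK

**Repetition and coverage.** The measurement model, the two sampling policies and the population threshold are from Anonymous (2026). That paper lists the estimation cost of weak features as a limitation but does not analyse it. Sabato & Kalai (2013) allocate repeated judgments among noisy features, with the same additive objective in the uncorrelated case. Their sample-size guarantees concern estimating that population objective. Our objective is the value of the fitted predictor itself. That estimation error can cancel the benefit of more features is classical (Trunk, 1979), as is the nonconcave value of small amounts of information (Radner & Stiglitz, 1984).

**Risk of tuned ridge regression.** Limiting risk formulas are well established (Tse & Hanly, 1999; Dobriban & Wager, 2018; Wu & Xu, 2020), and Proposition 4 applies one of them. They do not decide comparisons at a fixed sample size. Nakkiran et al. (2021) prove exact monotonicity in sample size and model size for isotropic Gaussian problems. Our comparison is exact as well, but trades the number of features against their strength. The optimality of ridge among rules linear in the labels is a standard second-moment fact; see Ayme & Loureiro (2025) for a recent study of such rules.

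**Majorisation.** Symmetric convex functions are Schur-convex (Marshall et al., 2011), a principle widely applied to Gaussian channels (Jorswieck & Boche, 2007). Apart from strictness, it gives Proposition 1(a). Majorisation in squared coefficients appears in Eaton (1970) for sums of random signs. We know of no earlier form of Proposition 1(b), the reverse comparison on which our main result depends.

## 3 RESEARCH VALUE WITH LEARNED WEIGHTS

**Constructs and proposals.** The outcome is $y=\sum_{j\le N}u_jF_j+e$, with unit variance and utilities $u_j\ge0$ not all zero. An item is a standardised construct $F_j$ plus an error, and has reliability $\rho\in(0,1]$. Constructs, item errors and $e$ are independent centred Gaussians. The mean of $m$ items of one construct has the Spearman–Brown reliability
$$R_m=\frac{m}{m+c},\qquad c=\frac{1-\rho}{\rho},$$
with $R_0=0$. The agent makes $K$ proposals, where $2\le K<N$, from the prior $p_j\propto u_j^\kappa$. *Restarts* draw with replacement and *no-repeat* draws without. At $\kappa=0$ the prior is uniform.

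**Learning the weights.** The proposals fall into $d$ groups of sizes $m_1,\dots,m_d$, one per construct drawn. The learner sees this grouping and $n\ge1$ independent labelled events. It fits a ridge regression on the standardised group means. Each group has a penalty, chosen before seeing the events to maximise the *value* $1-\mathbb E(y-\hat y)^2$ on a new event. The expectation includes the identities of the constructs drawn.

Let $v_i$ be the mean squared utility of the construct behind group $i$, given the grouping. Define its *signal share* $r_i=v_iR_{m_i}$ and the *unexplained share* $s=1-\sum_ir_i$. We always take $s>0$. By Lemma 1, the value is
$$\Phi_n(r)=\mathbb E\sum_i r_i^2\,Z_i^\top S^{-1}Z_i,\qquad S=sI_n+\sum_ir_iZ_iZ_i^\top, \tag{1}$$
where the $Z_i$ are independent standard Gaussian vectors in $\mathbb R^n$. As $n\to\infty$, this tends to the population value $\sum_i r_i$. Derivatives $\partial_i\Phi_n$ include the dependence of $s$ on $r_i$.

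**Proposition 1 (Splitting inequality).** *Fix any $n\ge1$.*

*(a) $\Phi_n$ is symmetric, convex and strictly increasing in each share. If $r_1>r_2>0$, then $\partial_1\Phi_n>\partial_2\Phi_n$.*

*(b) If $r_1>r_2>0$ and $\max_jr_j\le\frac47s$, then $\partial_1\Phi_n/r_1<\partial_2\Phi_n/r_2$.*

*(c) Let $a,b>0$, and let $r'$ be any further shares with $s=1-a-b-\sum_jr'_j>0$. Then*
$$\Phi_n\big(\sqrt{a^2+b^2},0,r'\big)<\Phi_n(a,b,r')<\Phi_n(a+b,0,r'), \tag{2}$$
*where the left inequality assumes that $\sqrt{a^2+b^2}$ and every $r'_j$ are at most $\frac47s$.*

The two sides of (2) give two thresholds:
$$\tau(\rho)=\left(\frac{2}{1+\rho}-1\right)^{1/2},\qquad \bar\tau(\rho)=\left(\frac{4}{(1+\rho)^2}-1\right)^{1/4}.$$
The first is the population threshold of Anonymous (2026).

**Proposition 2 (Threshold interval).** *Let $\rho<1$. A hypothesis set holds one item of a construct with mean squared utility $v>0$, together with any other groups. Compare re-proposing that construct with adding a new one of mean squared utility $x^2v$, where $x\ge0$.*

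*(a) If $x\le\tau(\rho)$, re-proposing is strictly better for every $n$.*

*(b) If $x\ge\bar\tau(\rho)$, and the set after re-proposal satisfies $\max_j r_j\le s/3$, the new construct is strictly better for every $n$.*

*(c) Both thresholds are sharp. If $\tau(\rho)<x<\bar\tau(\rho)$, the new construct wins for all large $n$. For any fixed $n$, re-proposing wins once all utilities are scaled down sufficiently.*

At the benchmark estimate $\rho=0.53$, the interval runs from $0.55$ to $0.92$. With scarce labels, a new idea may need to be almost as strong as the familiar one to justify a proposal. All proofs are in Appendix A.

## 4 UNINFORMATIVE PRIORS: WHEN REPETITION PAYS

Call a policy *blind* if, given its grouping, the construct behind each group is uniformly distributed. At $\kappa=0$, restarts and no-repeat are blind. So is any fixed schedule of new draws and re-proposals.

**Proposition 3 (Critical reliability).** *Let $\kappa=0$ and $2\le K<N$, with weights fitted by tuned ridge.*

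*(a) If $\rho\ge\sqrt2-1$, then for every $n$ and every utility profile, no-repeat is strictly better than every blind policy that repeats with positive probability. In particular, it beats restarts.*

*(b) If $\rho<\sqrt2-1$, then for every $n$ and $K$ there is $N_0$ such that restarts are strictly better than no-repeat for all $N\ge N_0$ and every utility profile.*

No bound on signal strength is assumed here. The condition $K<N$ supplies what Proposition 1 needs.

**An advantage that survives in the limit.** The advantage in part (b) is small because repeats are rare. It need not vanish when the budget and sample size grow with $N$. Write $\psi_t(R)=tR^2/(1+tR)$.

**Proposition 4 (Label boundary).** *Let $\kappa=0$ and $N\to\infty$, with $K/N\to\lambda\in(0,1)$, $n/N\to\alpha\in(0,\infty)$ and $\sum_ju_j^2\to h>0$. Let $t>0$ solve $t\{1-h\lambda\psi_t(\rho)\}=\alpha h$. With tuned ridge:*

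*(a) Giving $m\ge2$ items to each of $\lfloor K/m\rfloor$ constructs has higher limiting value than no-repeat if and only if*
$$\rho<\frac1{1+\sqrt{m(1+t)}}.$$

*(b) The limiting advantage of restarts has the sign of $\mathbb E\psi_t(R_M)-\lambda\psi_t(\rho)$, where $M\sim\mathrm{Poisson}(\lambda)$. If $\rho<1/\{1+\sqrt{2(1+\alpha h)}\}$, it is positive for all sufficiently small $\lambda$.*

As $\alpha\to0$, the ratio of the limiting values in (a) tends to $R_m^2/(m\rho^2)$. At $\rho=0.2$, four items per construct then give 56% more value than no-repeat.

**Other learners.** If the signs of the utilities are also uniformly random, tuned ridge is optimal among all predictors linear in the labels (Lemma 1). Proposition 3 therefore describes that whole class. Feature selection lies outside it and changes the answer.

**Proposition 5 (Selection).** *Let $\kappa=0$, $\rho<1$ and $N=2K$. Give one construct utility $u\in(0,1)$ and the others zero. There are sample sizes $n(K)$ such that, as $K\to\infty$, the best value of any learner under no-repeat tends to zero, while a selection rule under restarts attains at least $0.09\,u^2R_2-o(1)$.*

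The critical reliability for a trap without a prior is thus $0$ with known weights, $\sqrt2-1$ with tuned ridge, and $1$ with unrestricted learning.

## 5 INFORMATIVE PRIORS: THE TRAP PERSISTS

The experiments of Anonymous (2026) use one ridge penalty for all features. With a common tuned penalty, learning the weights cannot shrink the region that favours repetition.

**Proposition 6 (Persistence).** *Take any $\kappa\ge0$ and positive utilities. Suppose each policy uses one penalty for all group means, tuned optimally given the number of groups. If restarts have at least the expected population value of no-repeat, they have strictly higher value for every $n$. For every $\kappa>0$, $n$ and $2\le K<N$, there are also profiles on which restarts win at $\rho=1$.*

In the last case repeats add no information, so the advantage comes entirely from which distinct constructs are held. The benchmark shows a positive component of this kind, which its population model predicts to be negative (Anonymous, 2026, Appendix A.1). Proposition 6 shows that estimation cost can produce the observed sign. It does not establish that this was the cause.

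## 6 DISCUSSION AND LIMITATIONS

**Implications for research agents.** Within this model, a restart advantage under tuned ridge implies an informative prior when $\rho\ge\sqrt2-1$, and need not do so otherwise. The benchmark estimate of $0.53$ lies above this value, which supports its authors' interpretation. Their population threshold is nevertheless a lower bound, and an agent that follows it with few labels can explore too much.

**Limitations.** We assume independent Gaussian constructs, known grouping and optimal tuning. The benchmark instead has correlated ordinal ratings, penalises individual items by a fixed amount, and refits one coefficient at test time. Ridge also ignores a hypothesis's stated sign, which a different learner could exploit. We do not know whether the condition in Proposition 1(b) can be removed. We report no experiments.

**Conclusion.** Repetition concentrates signal into fewer coefficients. For tuned ridge in this model, that alone can outweigh lost coverage exactly when reliability is below $\sqrt2-1$.

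## AI USE STATEMENT

A language model developed the results and wrote the text. The proofs have not been machine-checked or independently reviewed.

## A A FINITE-SAMPLE MODEL OF SEARCH ALLOCATION

**Setup.** Let $Z_i\in\mathbb R^n$ and $z_i\in\mathbb R$ be the training and test values of standardised group mean $i$, and let $Y$ be the vector of training labels. Put $Q_{ij}=Z_i^\top S^{-1}Z_j$.

**Lemma 1 (Value of tuned ridge).** *The optimal penalties are $s/r_i$, omitting groups with $r_i=0$, and their value is (1). If the utilities have independent uniform signs, no predictor $w^\top Y$ does better, where $w$ may depend on all ratings.*

*Proof.* Condition on the grouping. Given the constructs drawn, $y=\sum_ib_iz_i+\varepsilon$, where $\varepsilon$ is independent of all ratings and has variance $1-|b|^2$. Here $\mathbb Eb_i^2=r_i$, and the law of the ratings does not depend on $b$. Negating a feature leaves a ridge prediction unchanged. Its risk is therefore even in each $b_i$, and we may take the signs to be random. Given the ratings, $w^\top Y$ then has mean squared error
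$$s(1+|w|^2)+\sum_ir_i(z_i-w^\top Z_i)^2. \tag{3}$$
The minimiser is
$$w=S^{-1}\sum_ir_iz_iZ_i, \tag{4}$$
which is the kernel form of ridge with penalties $s/r_i$. The minimum is $s+\sum_ir_iz_i^2-w^\top Sw$, with expectation $1-\Phi_n(r)$. □

**Lemma 2 (Elementary bounds).**
$$\sum_i\frac{nr_i^2}{1+(n+1)r_i}\le\Phi_n(r)\le\min\Big\{\sum_ir_i,\ \frac ns\sum_ir_i^2\Big\}.$$

*Proof.* The upper bounds follow from $r_iQ_{ii}\le1$ and $S\succeq sI$. For the lower bound, $Q_{ii}\ge2t|Z_i|^2-t^2Z_i^\top SZ_i$ for every real $t$. Take expectations, use $\mathbb EZ_i^\top SZ_i=n\{1+(n+1)r_i\}$, and maximise over $t$. □

### A.1 THE SPLITTING INEQUALITY

Add an independent standard Gaussian feature $(z_0,Z_0)$ with $r_0=0$. It affects neither $S$ nor the vector $w$ in (4). Define
$$\beta_i=z_i-w^\top Z_i,\qquad U_{ij}=\beta_iZ_j+\beta_jZ_i,\qquad J_{ij}=\mathbb E\,U_{ij}^\top S^{-1}U_{ij}.$$
For $i\ne j$ we have $J_{ij}>0$, since its integrand is continuous, nonnegative, and positive when $Z_i=0$, $z_i=1$ and $Z_j\neq0$.

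Because $\|S^{-1}\|\le1/s$, all integrands below and their derivatives grow at most polynomially in the Gaussian variables. We may therefore differentiate under expectations. We use the standard device of differentiating a rotation that preserves the Gaussian law.

**Lemma 3 (Rotation identities).** *We have*
$$\partial_i\Phi_n=r_iJ_{0i},\qquad \partial_1\Phi_n-\partial_2\Phi_n=(r_1-r_2)J_{12},\qquad J_{02}-J_{01}=(r_1-r_2)\,\mathbb E\,T(\beta),$$
*where $T$ is the following quadratic form in $\beta=(\beta_0,\beta_1,\beta_2)$:*
$$T(\beta)=\sum_{(i,j,k)}\Big\{\beta_k^2(Q_{ii}Q_{jj}+Q_{ij}^2)+2\beta_i\beta_j(Q_{ij}Q_{kk}+2Q_{ik}Q_{jk})\Big\}.$$
*The sum is over the three cyclic permutations of $(0,1,2)$.*

*Proof.* The envelope theorem applied to (3) gives
$$\partial_i\Phi_n=\mathbb E(1+|w|^2-\beta_i^2)=\mathbb E(\beta_0^2-\beta_i^2).$$
Let $L$ differentiate a rotation of features $i$ and $j$, so that $L(z_i,Z_i)=(z_j,Z_j)$ and $L(z_j,Z_j)=-(z_i,Z_i)$. Invariance gives $\mathbb E\,Lf=0$. With $\delta=r_i-r_j$, differentiating $S$ and (4) gives
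$$LS=\delta(Z_iZ_j^\top+Z_jZ_i^\top),\qquad Lw=\delta S^{-1}U_{ij}.$$
On polynomials in $\beta$ and $Q$ we can thus write $L=L'-\delta D$. Here $L'$ differentiates with $S$ and $w$ held fixed, and $D$ obeys the product rule with
$$D\beta_k=\beta_jQ_{ki}+\beta_iQ_{kj},\qquad DQ_{kl}=Q_{ki}Q_{jl}+Q_{kj}Q_{il}.$$
Taking $f=\beta_i\beta_j$ yields $\mathbb E(\beta_j^2-\beta_i^2)=(r_i-r_j)J_{ij}$. This proves the first two identities.

For the third, rotate features 1 and 2 and take
$$f=U_{01}^\top S^{-1}U_{02}=\beta_0^2Q_{12}+\beta_0\beta_2Q_{01}+\beta_0\beta_1Q_{02}+\beta_1\beta_2Q_{00}.$$
Then $\mathbb EL'f=J_{02}-J_{01}$, while
$$\begin{aligned}Df={}&(2\beta_0Q_{12}+\beta_2Q_{01}+\beta_1Q_{02})(\beta_2Q_{01}+\beta_1Q_{02})\\&+(\beta_0Q_{02}+\beta_2Q_{00})(\beta_2Q_{11}+\beta_1Q_{12})+(\beta_0Q_{01}+\beta_1Q_{00})(\beta_2Q_{12}+\beta_1Q_{22})\\&+\beta_0^2(Q_{11}Q_{22}+Q_{12}^2)+\beta_0\beta_2(Q_{01}Q_{12}+Q_{02}Q_{11})\\&+\beta_0\beta_1(Q_{01}Q_{22}+Q_{02}Q_{12})+2\beta_1\beta_2Q_{01}Q_{02}.\end{aligned}$$
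Collecting terms gives $Df=T(\beta)$. □

The form $T$ can be indefinite. The next lemma shows that its expectation is positive.

**Lemma 4 (Positivity).** *If $0<r_*:=\max_jr_j\le\frac47s$, then $\mathbb E\,T(\beta)>0$.*

*Proof.* Let $\Gamma$ be the $3\times3$ correlation matrix with entries $Q_{ij}/\sqrt{Q_{ii}Q_{jj}}$, for $i,j\in\{0,1,2\}$. Put $q=(q_0,q_1,q_2)=(\Gamma_{12},\Gamma_{02},\Gamma_{01})$. For $\xi\in\mathbb R^3$, write $\hat\xi_k=\xi_k/\sqrt{Q_{kk}}$. Then
$$T(\xi)=Q_{00}Q_{11}Q_{22}\;\hat\xi^\top(\Gamma+W)\hat\xi,\qquad W=2qq^\top-\operatorname{diag}(q_0^2,q_1^2,q_2^2).$$
By (4), $\beta=\sum_{j\ge0}z_j\gamma_j$, where $(\gamma_j)_k=\mathbf 1\{k=j\}-r_jQ_{kj}$. Averaging over the test point therefore replaces $T(\beta)$ by $\sum_jT(\gamma_j)$.

Let $\mathbb E_0$ average over $Z_0$ alone, and put $\pi_i=r_iQ_{ii}$. The quantities $Q_{11},Q_{22},q_0,\pi_1,\pi_2$ do not involve $Z_0$. The identity $sS^{-2}=S^{-1}-\sum_jr_jS^{-1}Z_jZ_j^\top S^{-1}$ gives
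$$\mathbb E_0[Q_{00}q_2^2]=\frac{Z_1^\top S^{-2}Z_1}{Q_{11}}\le\frac{1-\pi_1-q_0^2\pi_2}{s},\qquad \mathbb E_0[Q_{00}q_1^2]\le\frac{1-\pi_2-q_0^2\pi_1}{s}. \tag{5}$$

*The added feature.* Since $\gamma_0=(1,0,0)$,
$$T(\gamma_0)=Q_{11}Q_{22}(1+q_0^2). \tag{6}$$

*Features 1 and 2.* We have $\hat\gamma_1=Q_{11}^{-1/2}(-\pi_1q_2,\,1-\pi_1,\,-\pi_1q_0)$. With $A=(1-\pi_1)q_1$ and $C=\pi_1q_0q_2$,
$$Q_{11}\,\hat\gamma_1^\top W\hat\gamma_1=2(A-2C)^2-A^2-2C^2=(A-4C)^2-10C^2.$$
Since $\Gamma\succeq0$, it follows that $T(\gamma_1)\ge-10r_*Q_{11}Q_{22}\,q_0^2\pi_1\,Q_{00}q_2^2$. The same holds with 1 and 2 exchanged. Writing $\sigma=\pi_1+\pi_2$ and using $q_0^2\le1$,
$$\pi_1(1-\pi_1-q_0^2\pi_2)+\pi_2(1-\pi_2-q_0^2\pi_1)\le\sigma-\frac{1+q_0^2}{2}\sigma^2\le\frac1{2(1+q_0^2)}.$$
Combining this with (5) and $4q_0^2\le(1+q_0^2)^2$ gives
$$\mathbb E_0\{T(\gamma_1)+T(\gamma_2)\}\ge-\frac{5r_*}{4s}\,Q_{11}Q_{22}(1+q_0^2). \tag{7}$$

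*The remaining features.* Let $B=r_*^{-1}\sum_{j\ge3}\hat\gamma_j\hat\gamma_j^\top$. Since $\sum_{j\geq3}r_j^2Z_jZ_j^\top\preceq r_*S$, we have $0\preceq B\preceq\Gamma$, and hence $\operatorname{tr}(B\Gamma)\ge\operatorname{tr}B^2$.

Write $W=\tilde q\tilde q^\top+H$ with $\tilde q=(q_0,\sqrt2q_1,\sqrt2q_2)$. The only nonzero entries of $H$ are $H_{kk}=-q_k^2$ and $H_{0k}=H_{k0}=(2-\sqrt2)q_0q_k$, for $k=1,2$. Since $2(2-\sqrt2)^2<0.7$,
$$\operatorname{tr}\{B(\Gamma+W)\}\ge\operatorname{tr}B^2+\operatorname{tr}(BH)\ge-\tfrac14\|H\|_F^2\ge-\tfrac14(1+0.7q_0^2)(q_1^2+q_2^2).$$
Each expectation in (5) is at most $1/s$, so
$$\mathbb E_0\sum_{j\ge3}T(\gamma_j)\ge-\frac{r_*}{2s}\,Q_{11}Q_{22}(1+0.7q_0^2). \tag{8}$$

Add (6), (7) and (8). Since $(\frac54+\frac12)r_*/s\le1$, the sum is positive whenever $q_0\ne0$, which holds almost surely. □

**Proof of Proposition 1.** Symmetry is clear from (1). Convexity holds because $1-\Phi_n$ is the expected minimum of (3), which is affine in $r$. The rest of (a) follows from Lemma 3 and $J_{ij}>0$. Lemmas 3 and 4 give (b).

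For (c), assume $a\ge b$. The right inequality follows by integrating (a) along $(a+t,b-t)$ for $0<t<b$. For the left, put $\ell=\sqrt{a^2+b^2}$ and follow the arc $(r_1,r_2)=\ell(\cos\vartheta,\sin\vartheta)$ from $(\ell,0)$ to $(a,b)$. In its interior, $0<r_2<r_1\le\ell$ and $r_1+r_2\le a+b$, so (b) applies. The derivative along the arc is $r_1\partial_2\Phi_n-r_2\partial_1\Phi_n>0$. □

### A.2 CONSEQUENCES FOR SEARCH POLICIES

**Proof of Proposition 2.** The two options have shares $(vR_2,0,r')$ and $(v\rho,x^2v\rho,r')$. The thresholds satisfy
$$\rho(1+\tau^2)=R_2,\qquad \rho^2(1+\bar\tau^4)=R_2^2.$$
Part (a) follows from the right side of (2) at $x=\tau$ and monotonicity.

For (b), let $s$ and $r_*$ refer to the set after re-proposal. At $x=\bar\tau$, the other option has unexplained share at least $s-(\sqrt2-1)r_*\ge(4-\sqrt2)r_*>\frac74r_*$. The left side of (2) applies, and monotonicity covers larger $x$.

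For (c), Lemma 2 gives $\Phi_n(r)\to\sum_ir_i$ as $n\to\infty$, and $\epsilon^{-2}\Phi_n(\epsilon r)\to n\sum_ir_i^2$ as $\epsilon\to0$. Between the thresholds, the new construct gives the larger sum and re-proposal gives the larger sum of squares. □

**Proof of Proposition 3.** Under a blind policy, $r_i=vR_{m_i}$, where $v=N^{-1}\sum_ju_j^2\le1/N\le1/(K+1)$.

*(a)* It suffices to show that replacing a group of size $m\ge2$ by groups of sizes $m-1$ and $1$ strictly raises $\Phi_n$. Iterating this step leads to the no-repeat grouping.

Put $a=R_{m-1}$ and $b=(R_m^2-R_{m-1}^2)^{1/2}$. The hypothesis on $\rho$ means $c\le\sqrt2$. The function $m^2/(m+c)^2$ has second derivative $2c(c-2m)/(m+c)^4$, so it is concave for $m\ge1$. Hence $b^2\le R_2^2-\rho^2$. We have two bounds on this quantity:
$$R_2^2-\rho^2\le\rho^2,\qquad R_2^2-\rho^2=\frac{\rho(1-\rho)}{1+\rho}(R_2+\rho)\le1-\rho.$$
The first is equivalent to $\rho\ge\sqrt2-1$.

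There are at most $K-m$ other groups, each with share at most $v$. The unexplained share at $(va,vb,r')$ is therefore at least $v(m+1-a-b)$. For $m\ge3$ this is at least $2v$. For $m=2$ it is at least $\frac74v$, because
$$a+b\le\rho+\sqrt{1-\rho}\le\tfrac54.$$
Every share involved is at most $v$, so the condition in Proposition 1(c) holds. For $\rho<1$ we obtain
$$\Phi_n(vR_m,0,r')<\Phi_n(va,vb,r')\le\Phi_n(vR_{m-1},v\rho,r').$$
For $\rho=1$ we have $R_m=R_{m-1}$, and strict monotonicity suffices.

*(b)* Fix $n$ and $K$. Lemma 2 gives $\Phi_n=nv^2\{\sum_iR_{m_i}^2+O(N^{-1})\}$, uniformly over groupings and profiles. A restart run with no repeats has exactly the no-repeat value. The run consists of one pair and $K-2$ singletons with probability $\binom K2N^{-1}+O(N^{-2})$. All other groupings have total probability $O(N^{-2})$. The restart advantage is therefore
$$\frac{nv^2}{N}\binom K2\left\{R_2^2-2\rho^2+O(N^{-1})\right\},$$
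which is positive for large $N$ when $\rho<\sqrt2-1$. □

**Proof of Proposition 4.** We first derive the form we need of the limit of Tse & Hanly (1999). Let $S_{-i}=S-r_iZ_iZ_i^\top$ and $\eta_i=Z_i^\top S_{-i}^{-1}Z_i$. Then $r_iQ_{ii}=r_i\eta_i/(1+r_i\eta_i)$, and
$$n=s\operatorname{tr}S^{-1}+\sum_i\frac{r_i\eta_i}{1+r_i\eta_i}. \tag{9}$$
Given $S_{-i}$, the variable $\eta_i$ has mean $\operatorname{tr}S_{-i}^{-1}$ and variance at most $2n/s^2$. A rank-one update changes this trace by at most $1/s$. Thus $\mathbb E|\eta_i-\operatorname{tr}S^{-1}|\le3\sqrt n/s$.

Let $\theta$ solve $g(\theta)=n$, where $g(\theta)=s\theta+\sum_ir_i\theta/(1+r_i\theta)$. By (9), $\mathbb E|g(\operatorname{tr}S^{-1})-n|\le3\sqrt n(1-s)/s$. Since $g'\ge s$, the triangle inequality gives $\mathbb E|\eta_i-\theta|\le3\sqrt n/s^2$. Consequently
$$|\Phi_n-\phi|\le\frac{3\sqrt n}{s^2}\sum_ir_i^2,\qquad\text{where }\ \phi=\sum_i\frac{\theta r_i^2}{1+\theta r_i}\ \text{ and }\ \theta(1-\phi)=n.$$
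Here $r_i\le1/N$ and $s\ge1-K/N$, so the error tends to zero.

Define $\Psi(x)$ to be $\lambda\psi_x(\rho)$ for no-repeat, $\lambda\psi_x(R_m)/m$ for groups of size $m$, and $\mathbb E\psi_x(R_M)$ for restarts. Under restarts, the proportions of constructs with each multiplicity converge in probability to the Poisson law. In all three cases, therefore, $\theta v$ converges to the root $t'$ of
$$t'\{1-h\Psi(t')\}=\alpha h,$$
and the value converges to $h\Psi(t')=1-\alpha h/t'$. The left side of the root equation has slope at least $1-\lambda$. The limiting advantage over no-repeat thus has the sign of $t'-t$, which is the sign of $\Psi(t)-\lambda\psi_t(\rho)$.

For (a),
$$\frac{\psi_t(R_m)}m=\frac{t}{(1+t)m+(2+t)c+c^2/m}.$$
This exceeds its value at $m=1$ exactly when $c^2>m(1+t)$. For the last claim of (b), let $\lambda\to0$. Then $t\to\alpha h$ and
$$\mathbb E\psi_t(R_M)-\lambda\psi_t(\rho)=\tfrac12\lambda^2\{\psi_t(R_2)-2\psi_t(\rho)\}+O(\lambda^3).$$
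The term in braces has a positive limit when $c^2>2(1+\alpha h)$. □

**Proof of Proposition 5.** The argument uses the strong converse of channel coding (Wolfowitz, 1957), a one-coefficient analogue of all-or-nothing recovery (Reeves et al., 2019). Put $I(x)=-\frac12\log(1-x)$. Choose $u^2\rho<x<x'<u^2R_2$ and $n=\lceil\log K/I(x)\rceil$.

*No-repeat.* Tell the learner whether the useful construct was drawn. If it was not, the best value is zero. If it was, its position $j_*$ is uniform on $\{1,\dots,K\}$. Let $P_j$ be the posterior probability of position $j$. The optimal prediction is $u\sqrt\rho\sum_jP_jz_j$, with value $u^2\rho\,\mathbb E\sum_jP_j^2=u^2\rho\,\mathbb EP_{j_*}$.

Let $\Lambda_j$ be the likelihood ratio of position $j$ against the null law under which labels and ratings are independent. For any $\omega>0$,
$$\mathbb EP_{j_*}=\frac1K\sum_j\mathbb E_{\rm null}[\Lambda_jP_j]\le K^{\omega-1}+\Pr(\Lambda_{j_*}>K^\omega).$$
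By the law of large numbers, $\log\Lambda_{j_*}/\log K\to I(u^2\rho)/I(x)<1$ in probability. Taking $\omega$ between this limit and 1 sends both terms to zero.

*Restarts.* If exactly one group has squared cosine with $Y$ above $x'$, predict its test value times that cosine. Otherwise predict zero. The squared cosine of a zero-utility group has law $\mathrm{Beta}(\frac12,\frac{n-1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{n-1}2)$. The probability that any such group passes is at most $K(1-x')^{(n-1)/2}\to0$.

If the useful construct has $m\ge2$ items, its cosine tends to $u\sqrt{R_m}>\sqrt{x'}$, and the value tends to $u^2R_m$. If $m\le1$, the value tends to zero. Conditional values are bounded because the fitted coefficient is at most one in magnitude. Finally, $m$ converges in law to $\mathrm{Poisson}(\frac12)$, so $\Pr(m\ge2)\to1-\frac32e^{-1/2}>0.09$. □

**Proof of Proposition 6.** Condition only on the number $d$ of groups, and put the groups in random order. Let $V_d$ be the conditional mean population value. Positive utilities and $K<N$ give $0<V_d<1$. The standardised means are still independent standard Gaussians, so the ridge calculation in Lemma 1 applies with $\mathbb Eb_i^2=V_d/d$. Its optimal penalties are equal. The best common penalty therefore has value $\Phi_n(V_d/d,\dots,V_d/d)$, with $d$ arguments.

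Put $f(V)=\Phi_n(V/K,\dots,V/K)$, with $K$ arguments. By Proposition 1(a), transferring signal from a larger share to a smaller one lowers $\Phi_n$. The conditional value is thus at least $f(V_d)$, and strictly more when $d<K$. This event has positive probability under restarts. Let $V_W$ and $V_O$ be the population values of restarts and no-repeat. Since $f$ is convex and increasing, the restart value strictly exceeds
$$\mathbb Ef(V_d)\ge f(\mathbb EV_W)\ge f(\mathbb EV_O),$$
and the last quantity is the no-repeat value.

For the final claim, take $\rho=1$, fix $u_1\in(0,1)$, and let $u_2=\dots=u_N\to0$. With probability tending to one, restarts hold only construct 1 and no-repeat also includes it. Their values tend to $\Phi_n(u_1^2)$ and $f(u_1^2)$ respectively. The first is strictly larger by Proposition 1(a). □
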